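# THE LENGTH OF THE TWO-POINT REGIME IN MINIMAX ESTIMATION OF A BOUNDED PARAMETER UNDER ASYMMETRIC LOSS

Claude

*Autonomous unpublished manuscript*

In many estimation problems a prior on the two endpoints of the parameter interval is least favorable when the interval is short enough. We determine how short it has to be for $n$ independent observations from a smooth family with Fisher information $I>0$, when the loss is convex and vanishes with different orders $1<p<q$ on the two sides of the origin. Assume that the derivatives of the log-density satisfy a tail condition of order $k>2+q-p$. Then the critical length is asymptotically $c_*\sqrt{(q-p)\log n/(nI)}$, where $c_*=1/(\kappa+\sqrt{2\kappa})$ and $\kappa=p/(p-1)$. If $c_*$ is replaced by any larger constant $c$, the number of support points of every least favorable prior tends to infinity. For $c\le 1$ we find the limit of the rescaled support explicitly. An example shows that the order $2+q-p$ cannot be lowered.

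## 1. Introduction

Overestimating a quantity and underestimating it often have very different consequences, and the quantity is often known to lie in a bounded interval $[\theta_0,\theta_0+m]$. Bader and Bischoff (2003) treat these two features together. Their theorem states that, under conditions on the densities and on a strictly convex loss, a prior on the two endpoints is least favorable whenever $m$ is below some constant $m_0$. Their examples are losses that behave like $|s|^p$ on one side of the origin and like $|s|^q$ on the other.

The size of $m_0$ is left open. It matters, because $m_0$ depends on the sample size $n$ and the theorem says nothing about longer intervals. For a normal mean and squared error loss, $m_0$ is a fixed multiple of the standard error. One might expect this in every regular problem.

We show that it is not so when $1<p<q$. For smooth families satisfying a tail condition of order $k>2+q-p$ we obtain the following.

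- The two-point prior remains exactly least favorable up to a length of order $\sqrt{\log n/n}$. At this length the endpoints can be told apart with error probabilities tending to zero. We determine the sharp constant.
- With any larger constant, no prior with a bounded number of atoms is least favorable for large $n$. So on this scale the two-point regime is not followed by a three-point regime. Just above the threshold, the rescaled support converges to an isolated endpoint together with a whole interval.

With a weaker tail condition the asymmetry can have the opposite effect: the critical length can be smaller than $n^{-1/2}$ by a power of $n$.

Section 2 reviews earlier work, and Section 3 contains the results and examples. Section 4 provides estimates for the loss and the likelihood. The two-point Bayes estimator is studied in Section 5 and arbitrary least favorable priors in Section 6. Section 7 completes the proofs.

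## 2. Historical remarks on two-point priors

The property in question is the following.

**Statement 2.1.** *Some prior concentrated on the endpoints of the parameter interval is least favorable, and a Bayes estimator for this prior is minimax.*

Casella and Strawderman (1981) and Zinzius (1981) proved it for a normal mean, squared error loss and short intervals. By the first of these papers, the critical length for $n$ observations of variance one is about $2.1/\sqrt n$, and a three-point prior takes over beyond it. Zinzius showed that the risk function of the two-point Bayes estimator is convex on short intervals.

The convexity method was carried further by DasGupta (1985), by Bischoff and Fieger (1992) for $L_p$-losses, and by Bischoff, Fieger and Wulfert (1995) for the linex loss. General convex losses are treated by Eichenauer-Herrmann and Fieger (1992), Bader and Bischoff (2003) and Boratyńska (2005). See van Eeden (2006) for a survey. The method gives sufficient conditions. We know of no earlier result giving the order of the critical length for losses with two different exponents.

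For long intervals, the recent work known to us concerns the normal model with squared error loss. Barletta and Dytso (2026) bound the number of atoms of the least favorable prior from below, and Montiel Olea and Zubova (2026) approximate this prior numerically.

Two features of our results have precedents in other problems. The scale $\sqrt{2\log K}$, for a large ratio $K$, governs least favorable priors for sparse normal means, see Donoho, Johnstone, Hoch and Stern (1992). There $K$ is a ratio of prior masses, whereas here it is a ratio of costs. Our tail condition corresponds to the moment condition of Rubin and Sethuraman (1965) for Gaussian moderate deviations.

From Bader and Bischoff (2003) we take the description of the Bayes estimator by its first order condition and the equalization of the risks at the endpoints. We do not use convexity of the risk function. We rely on two standard results, for which see Wald (1950, Chapter 3) and Dembo and Zeitouni (1998, Theorem 2.3.6).

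**Theorem 2.1** (Wald). *Let the parameter set be a compact subset of $\mathbb R$ and the action space a compact interval. Let the loss be continuous, and convex in the action. Let the distributions, on a Euclidean sample space, be dominated and continuous in total variation. Then a least favorable prior and a nonrandomized minimax estimator exist. This estimator is Bayes for every least favorable prior, and its risk equals the minimax risk on the support of every such prior.*

**Theorem 2.2** (Gärtner–Ellis, Gaussian case). *Let $\Lambda_j\to\infty$ and $\Lambda_j^{-1}\log E\exp(\Lambda_j\alpha Z_j)\to\alpha z_0+\alpha^2/2$ for all real $\alpha$. Then $\Lambda_j^{-1}\log P(Z_j\in J)\to-\inf_{z\in J}(z-z_0)^2/2$ for every interval $J$ with nonempty interior.*

## 3. Main results and examples

Let $X_1,\dots,X_n$ be independent with density $f(x,\theta)$ with respect to a $\sigma$-finite measure on a Euclidean space. The densities are defined for $\theta$ in an open interval $N\ni\theta_0$. The parameter space is $\Theta=[\theta_0,\theta_0+m]\subset N$, and estimators take values in $\Theta$. The loss of the decision $a$ is $h(\theta-a)$.

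**Condition on the loss.**

B.1 *The function $h\colon(-M,M)\to[0,\infty)$ is convex and vanishes exactly at $0$. For some $1<p<q<\infty$,*
$$\lim_{s\downarrow0}\frac{\log h(-s)}{\log s}=p,\qquad \lim_{s\downarrow0}\frac{\log h(s)}{\log s}=q .$$

Thus overestimation is the more expensive error. Neither differentiability nor strict convexity is required.

Write $\ell=\log f$, and let primes on $\ell$ denote derivatives in $\theta$. For a compact interval $J\subset N$ put
$$B_J(x)=\sup_{\theta\in J}\max\{|\ell'(x,\theta)|,\ |\ell''(x,\theta)|^{1/2}\},$$
with $B_J(x)=\infty$ if $f(x,\cdot)$ has a zero in $J$.

**Conditions on the densities.**

B.2 *Each $f(x,\cdot)$ is continuously differentiable on $N$, and twice continuously differentiable where it is positive. Moreover $I=E_{\theta_0}\ell'(X_1,\theta_0)^2>0$.*

B.3 *There are $k>2$ and $C<\infty$ such that, for every compact interval $J\subset N$ of length $m\in(0,1]$,*
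$$P_\theta(B_J(X_1)>y)\le Cy^{-k},\qquad \theta\in J,\quad 0<y\le 1/m .$$

Taking short intervals around $\theta$ in B.3 gives
$$P_\theta(|\ell'(X_1,\theta)|>y)\le Cy^{-k},\qquad\theta\in N,\ y>0. \tag{3.1}$$
In particular $I<\infty$. By Markov's inequality, B.3 holds for every $k$, after shrinking $N$, in regular exponential families and in the logistic and Cauchy location families. The same is true whenever $f>0$ and $\ell',\ell''$ are bounded.

Let $m_0(n)$ be the supremum of all $m\ge0$ such that Statement 2.1 holds for every length in $(0,m)$. Put
$$K(m)=\frac{h(-m)}{h(m)},\qquad c(n,m)=m\sqrt{\frac{nI}{2\log K(m)}},\qquad \kappa=\frac p{p-1},\qquad c_*=\frac1{\kappa+\sqrt{2\kappa}} .$$
Here $K(m)\to\infty$ as $m\to0$.

**Theorem 3.1.** *Assume* B.1–B.3 *with $k>2+q-p$. For every $\varepsilon>0$ there is $m_1>0$ such that the following holds for all $m\in(0,m_1]$ and all $n\ge1$.*

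(a) *If $c(n,m)\le c_*-\varepsilon$, then Statement 2.1 holds, and every least favorable prior is concentrated on the endpoints.*

(b) *If $c(n,m)\ge c_*+\varepsilon$, then Statement 2.1 fails.*

*In particular, as $n\to\infty$,*
$$m_0(n)\sim c_*\rho_n,\qquad\text{where }\ \rho_n=\sqrt{\frac{(q-p)\log n}{nI}}. \tag{3.2}$$

The next theorem describes what replaces the two-point prior. It applies, for instance, to $m\sim c\rho_n$. Let
$$g(c)=\frac{(1-\kappa c)_+^2}{2\kappa c^2}.$$
Note that $g(c)<1$ exactly when $c>c_*$.

**Theorem 3.2.** *Assume* B.1–B.3 *with $k>2+q-p$. Consider a sequence of problems with $m\to0$ and $c(n,m)\to c\in(0,\infty)$. In each choose any least favorable prior, and map its support into $[0,1]$ by $\theta\mapsto(\theta-\theta_0)/m$.*

(a) *If $c\le1$, these sets converge in Hausdorff distance to*
$$\begin{cases}\{0,1\}, & c\le c_*,\\ \{0\}\cup[g(c),1], & c_*<c<1/\kappa,\\ [0,1], & 1/\kappa\le c\le1.\end{cases}$$

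(b) *If $c>1$, every subsequential Hausdorff limit contains $[0,1/c]$.*

*Hence the number of support points tends to infinity whenever $c>c_*$.*

To test the condition on $k$ we use the location families with Lebesgue densities
$$f(x,\theta)=C_k\,\bigl(1-(x-\theta)^2\bigr)^{k-1}\,\mathbf 1\{|x-\theta|<1\},\qquad k\ge1. \tag{3.3}$$
For $k>2$ they satisfy B.2, and B.3 with this $k$. Indeed $B_J(x)\le C/(1-|x-\theta|-m)_+$ for $\theta\in J$, and $P_\theta(1-|X_1-\theta|<s)=O(s^k)$.

**Theorem 3.3.** *Assume* B.1.

(a) *If* B.2 *and* B.3 *hold with $\max\{2,q-p\}<k\le2+q-p$, then $m_0(n)\ge n^{-1/(k-q+p)-o(1)}$.*

(b) *Consider the family* (3.3). *If $k>q-p$, then $m_0(n)\le n^{-1/(k-q+p)+o(1)}$. If $k<q-p$, then for each $n$ Statement 2.1 fails for all sufficiently small $m$.*

So for (3.3) with $\max\{2,q-p\}<k<2+q-p$ we have $m_0(n)=n^{-1/(k-q+p)+o(1)}$, which is much smaller than $n^{-1/2}$. The number $2+q-p$ in Theorem 3.1 therefore cannot be lowered.

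**Example 3.1.** Let $h(s)=s^2$ for $s\le0$ and $h(s)=s^4$ for $s>0$, and assume B.2 and B.3 with $k>4$. Then $\kappa=2$, $c_*=1/4$ and
$$m_0(n)\sim\sqrt{\frac{\log n}{8nI}}.$$
For intervals $4/3$ times as long, the rescaled support converges to $\{0\}\cup[1/4,1]$. For intervals twice as long it converges to $[0,1]$.

**Example 3.2.** Bader and Bischoff (2003) also combine a power loss with a linex loss. The latter has exponent $2$ in the sense of B.1. With linex on the left and $s^q$, $q>2$, on the right, we get $c_*=1/4$, whatever the linex parameters are. With $|s|^p$, $1<p<2$, on the left and linex on the right, B.1 holds with $q=2$.

**Remark 3.1.** The proofs of Theorems 3.1 and 3.2 use only that $\Theta$ is an interval of length $m$ containing $\theta_0$. By reflection, they also cover losses for which underestimation is the more expensive error.

**Remark 3.2.** For $k=1$ the family (3.3) is uniform. Together with the loss of Example 3.1 it satisfies Assumptions A.1–A.7 of Bader and Bischoff (2003), but $m_0(1)=0$ by Theorem 3.3(b). Their Theorem 3.1 thus needs a further hypothesis for densities with jumps. The proof of their Lemma 5.2 infers convexity from a positive second derivative outside a countable set, and this step fails at a jump. We do not use that theorem.

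We do not decide Statement 2.1 when $c(n,m)\to c_*$, nor (3.2) when $k=2+q-p$. For $c>1$ we do not determine the limiting support in $(1/c,1]$.

## 4. The loss and the likelihood on the logarithmic scale

In Sections 4–6 we assume B.1–B.3 and consider a sequence of problems with
$$m\to0,\qquad c(n,m)\to c\in[0,\infty),\qquad nm^k\le m^{q-p+\eta_0}\ \text{ for some }\eta_0>0. \tag{4.1}$$
If $k>2+q-p$, the third condition eventually follows from the first two. The index $j$ of the sequence is mostly suppressed, and assertions are meant for large $j$.

Put $K=K(m)$, $\Lambda=2\log K$ and $e(y)=\exp(\Lambda y)$. Then
$$K=e(1/2),\qquad nIm^2=(c^2+o(1))\Lambda,\qquad \Lambda\sim2(q-p)\log(1/m).$$
We write $U\preceq V$ if $U\le V\,e(o(1))$, and $U\doteq V$ if also $V\preceq U$. A quantity is *negligible* if its absolute value is at most $e(-\gamma)$ for some fixed $\gamma>0$.

Write the parameter as $\theta(t)=\min\Theta+tm$ and an estimator as $\theta(d)$, with $t,d\in[0,1]$. For $s\ge0$ let
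$$u(s)=h(-ms)/h(m),\qquad v(s)=h(ms)/h(m),$$
and let $u(s)=v(s)=0$ for $s<0$. These functions are convex, with $u(1)=K$ and $v(1)=1$. Their right derivatives $u',v'$ vanish on $(-\infty,0]$.

Let $P_t$ be the law of the sample and $Q_t$ the law of one observation under $\theta(t)$. After division by $h(m)$ the risk is
$$R(t)=E_t\,u(d-t)+E_t\,v(t-d).$$
The estimator $d\equiv0$ has risk $v(t)\le1$.

**Lemma 4.1.** *For fixed $D>0$, uniformly in $e(-D)\le s\le1$,*
$$u(s)\doteq Ks^p,\qquad u'(s)\doteq Ks^{p-1},\qquad v(s)\doteq s^q,\qquad v'(s)\doteq s^{q-1}.$$
*For $s_j\in[0,1]$ and fixed $y\ge0$, the relation $u(s_j)\preceq e(y/2)$ implies $s_j\preceq e((y-1)/(2p))$. The same holds with $\succeq$ in both places.*

*Proof.* For $e(-D)\le s\le2$ we have $|\log(ms)|=O(\Lambda)$. So B.1 gives $h(-ms)\doteq(ms)^p$ and $h(ms)\doteq(ms)^q$. For the derivatives use $u(s)/s\le u'(s)\le u(2s)/s$, and likewise for $v$. The last assertions follow from the case $D=1$, since $u$ is increasing and $u(e(-1))$ is negligible. □

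Let $A=\{B_\Theta\le1/m\}$. By B.3, $Q_t(A^c)\le Cm^k=o(m^2)$. On $A$ put $y_t=\ell(\cdot,\theta(t))-\ell(\cdot,\theta(0))$, so that $|y_t|\le mB_\Theta\le1$.

**Lemma 4.2.** *Let $\varphi$ be $\sup_\Theta\ell''$ or $\inf_\Theta\ell''$. As $m\to0$, for fixed real $\alpha$ and uniformly in $t$,*
$$\int_A\exp(\alpha y_1)\,dQ_t=1+Im^2\bigl(\alpha t+\alpha(\alpha-1)/2+o(1)\bigr), \tag{4.2}$$
$$\int_A\exp(\alpha m^2\varphi)\,dQ_t=1-Im^2(\alpha+o(1)). \tag{4.3}$$

*Proof.* It suffices to treat convergent sequences of values $t$. By Scheffé's theorem $Q_t$ converges in total variation to the law of $X_1$ at $\theta_0$. Under that law almost every $x$ eventually belongs to $A$. By B.3 the variables $B_\Theta^2\mathbf 1_A$ are uniformly integrable under the measures $Q_t$. So if functions $\chi_j$ are $O(B_\Theta^2)$ on $A$ and converge to $\chi$ almost surely at $\theta_0$, then $\int_A\chi_j\,dQ_t\to E_{\theta_0}\chi$.

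Apply this, under $Q_0$, to
$$m^{-2}\bigl[\exp(\alpha y_1+y_t)-1-\alpha(\exp y_1-1)-(\exp y_t-1)\bigr].$$
By Taylor's formula this function is $O(B_\Theta^2)$ on $A$, and its limit is $(\alpha t+\alpha(\alpha-1)/2)\,\ell'(\cdot,\theta_0)^2$. Since $\int_A(\exp y_t-1)\,dQ_0=Q_t(A)-Q_0(A)=o(m^2)$, we obtain (4.2).

The same argument for $4m^{-2}(\exp y_1-2\exp y_{1/2}+1)$ gives $E_{\theta_0}(\ell''+\ell'^2)=0$. Finally, $m^{-2}(\exp(\alpha m^2\varphi)-1)$ gives (4.3). □

Let $L_t$ be the likelihood ratio of the sample for $t$ against $0$, and let $S_t=m\sum_i\ell'(X_i,\theta(t))$.

**Lemma 4.3.** *There are events $G\subset A^n$ such that, uniformly in $t$:*

(a) *$KP_t(G^c)$ is negligible;*

(b) *$E_t[L_1^\alpha;G]\doteq e\bigl(c^2(\alpha t+\alpha(\alpha-1)/2)\bigr)$ for every fixed real $\alpha$;*

(c) *$\partial_t^2\log L_t=-\Lambda(c^2+o(1))$, uniformly on $G$;*

(d) *for almost all $t$, $E_tS_t=0$ and $KE_t[|S_t|;|S_t|>\Lambda^2]$ is negligible.*

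*Proof.* By (4.1), $Knm^k$ is negligible. Hence (a) holds for $A^n$, and so does (b), by taking $n$-th powers in (4.2).

Take $n$-th powers in (4.3) and apply Markov's inequality, with a positive exponent for the supremum and a negative one for the infimum. For fixed $\eta>0$ and every $\alpha>0$, the set
$$A^n\cap\Bigl\{\sup_{s\in[0,1]}|\partial_s^2\log L_s+c^2\Lambda|>\eta\Lambda\Bigr\}$$
then has $P_t$-probability $\preceq e(-\alpha\eta)$. We may therefore let $\eta\to0$ so slowly that this probability is at most $e(-1/\eta)$ for all $t$. Let $G$ be the rest of $A^n$. Then (a) and (c) hold. So does (b), by the Cauchy–Schwarz inequality and the estimate on $A^n$ with $2\alpha$.

By (3.1) and Fubini's theorem, $\int\ell'(\cdot,\theta(t))\,dQ_t=0$ for almost all $t$. Fix such a $t$. Again by (3.1),
$$m\int_{A^c}|\ell'|\,dQ_t\le Q_t(A^c)+m\int_{\{|\ell'|>1/m\}}|\ell'|\,dQ_t=O(m^k).$$
Separating the $i$-th term of $S_t$ from the others gives
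$$E_t[|S_t|;(A^n)^c]\le\sum_iE_t[|S_t|;X_i\notin A]=O\bigl(nm^k(1+\sqrt{nm^2})\bigr).$$
Since $\exp y\le1+y+y^2$ for $|y|\le1$, we also have
$$E_t[\exp(\pm S_t);A^n]\le(1+O(m^2))^n\le\exp(O(\Lambda)).$$
Thus $E_t[|S_t|;A^n,\,|S_t|>\Lambda^2]\le\exp(-\Lambda^2/2+O(\Lambda))$, and (d) follows. □

If $c>0$, define $Z=c/2+(\log L_1)/(c\Lambda)$ on $G$. By (c), uniformly on $G$ and in $t$,
$$\partial_t\log L_t=\Lambda(cZ-c^2t+o(1)),\qquad L_t\doteq e(ctZ-c^2t^2/2). \tag{4.4}$$
By (a), (b) and Theorem 2.2, applied conditionally on $G$,
$$P_{t_j}(G,\ Z\in J)\doteq e\Bigl(-\inf_{z\in J}(z-ct)^2/2\Bigr) \tag{4.5}$$
whenever $t_j\to t$ and $J$ is an interval with nonempty interior.

Finally, let $d$ be Bayes for a prior $\pi$ on $[0,1]$. For $x\in G$ and $s\in[0,1]$ put
$$F(s,x)=\int u'(s-t)L_t(x)\,\pi(dt),\qquad H(s,x)=\int v'(t-s)L_t(x)\,\pi(dt).$$
Up to a positive factor, $F-H$ is a subgradient of the convex posterior loss. After removing a null set from $G$ we therefore have
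$$d(x)>s\ \Rightarrow\ F(s,x)\le H(s,x),\qquad\quad d(x)<s\ \Rightarrow\ F(s,x)\ge H(s,x). \tag{4.6}$$

## 5. The risk function of the two-point Bayes estimator

In this section $0\le c<c_*$. Apply Theorem 2.1 to the parameter set $\{0,1\}$, with actions in $[0,1]$. We obtain a prior with masses $\beta$ at $0$ and $1-\beta$ at $1$, and a Bayes estimator $d$ which is minimax on $\{0,1\}$. The measures $P_0$ and $P_1$ are not singular, so this minimax risk is positive. Hence $0<\beta<1$ and $R(0)=R(1)\le1$.

**Lemma 5.1.** *There is $\sigma>0$ such that $K\sup_tP_t(d>e(-\sigma))$ is negligible.*

*Proof.* There is a subset of $G$ of $P_0$-probability $\succeq e(-\kappa^2c^2/2)$ on which $L_1\succeq e(\kappa c^2-c^2/2)$. For $c>0$ take $\{Z\ge\kappa c\}$ and use (4.5). For $c=0$ use Markov's inequality and Lemma 4.3(b) with $\alpha=-1$.

As $R(0)\le1$, this set contains a point $x$ with $u(d(x))\preceq e(\kappa^2c^2/2)$. By Lemma 4.1, $d(x)<s_0$ for some $s_0\doteq e((\kappa^2c^2-1)/(2p))$. Here $s_0\to0$, because $\kappa c<1$. By (4.6),
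$$\beta u'(s_0)\ge(1-\beta)L_1(x)\,v'(1-s_0).$$
Lemma 4.1 now yields
$$\frac{K\beta}{1-\beta}\succeq e(\zeta),\qquad \zeta=\kappa c^2-\frac{c^2}2+\frac{1-\kappa^2c^2}{2\kappa}=\frac1{2\kappa}+\frac{(\kappa-1)c^2}2 .$$

Using (4.6) once more, we find $L_1\succeq e(\zeta-\sigma(p-1))$ uniformly on $G\cap\{d>e(-\sigma)\}$. Markov's inequality and Lemma 4.3(b), with $\alpha=1/c_*$, give
$$\sup_tP_t(G,\ d>e(-\sigma))\preceq e\Bigl(\alpha\sigma(p-1)-\frac\alpha{2\kappa}+\frac{c^2\alpha(\alpha+2-\kappa)}2\Bigr).$$
The sum of the last two terms in the exponent is strictly increasing in $c$. Since $(\alpha-\kappa)^2=2\kappa$, its value at $c=c_*$ is
$$\frac12-\frac{\alpha^2+\kappa^2-2\kappa}{2\alpha\kappa}=-\frac12 .$$
So the exponent is less than $-1/2$ for small $\sigma$. Lemma 4.3(a) takes care of $G^c$. □

**Lemma 5.2.** *We have $R(t)<R(0)=R(1)$ for all $t\in(0,1)$. Consequently Statement 2.1 holds, and every least favorable prior is concentrated on the endpoints.*

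*Proof.* Put $s_1=e(-\sigma)$. By Lemma 5.1,
$$R(1)\ge(1-o(1))\,v(1-s_1)\ge(1-o(1))(1-s_1v'(1)).$$
Hence $R(0)=R(1)\to1$.

By B.2, (3.1) and Fubini's theorem, $R$ is absolutely continuous. Since $E_tS_t=0$, for almost all $t$ we have
$$R'(t)=E_tv'(t-d)-E_tu'(d-t)+E_t[u(d-t)S_t]+E_t[(v(t-d)-v(t))S_t].$$
The events $\{d>s_1\}$ and $\{|S_t|>\Lambda^2\}$ contribute negligibly to the last two terms, by Lemmas 5.1 and 4.3(d). Outside these events, convexity gives
$$u(d-t)|S_t|\le s_1\Lambda^2u'(d-t),\qquad |v(t-d)-v(t)|\,|S_t|\le s_1\Lambda^2v'(1).$$
Therefore, uniformly for almost all $t$,
$$R'(t)=E_tv'(t-d)-(1+o(1))\,E_tu'(d-t)+\text{a negligible term}. \tag{5.1}$$
There are three ranges of $t$.

(a) Let $1/2\le t\le1$. The second term in (5.1) is negligible by Lemma 5.1. The first is at least $(1-o(1))v'(1/4)\succeq1$. So $R$ is strictly increasing on this range.

(b) Let $s_1\le t\le1/2$. By Lemma 5.1, $R(t)\le v(1/2)+o(1)\le1/2+o(1)$.

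(c) Let $0\le t\le s_1$, and suppose $R(t)\ge1/2$. Since $v(t)\le s_1$, Lemma 5.1 gives $E_t[u(d-t);d\le s_1]\ge1/4$. Hence $E_tu'(d-t)\ge1/(4s_1)$, while $E_tv'(t-d)\preceq1$. By (5.1), $R'<0$ at almost all such $t$. As $R(0)>1/2$, it follows that $R(t)<R(0)$ on $(0,s_1]$.

Thus the maximal risk of $d$ equals its Bayes risk. So $d$ is minimax on $[0,1]$ and the two-point prior is least favorable. Any least favorable prior is carried by the set where $R$ is maximal. □

## 6. The support of a least favorable prior

In this section $c>0$. Let $\pi$ be any least favorable prior on $[0,1]$, let $d$ be the minimax estimator from Theorem 2.1, and let $r\le1$ be the minimax risk. Put $\tau=\min\{1,1/c\}$.

A *sample of level $z$* is a sequence of points $x\in G$ with $Z(x)\to z$. By (4.5), samples of every level exist.

**Lemma 6.1.** (a) *Fix $\eta>0$. If $x,x'\in G$ and $Z(x')\ge Z(x)+\eta$, then $d(x')\ge d(x)$.*

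(b) *If $x$ has level $z$ and $t_j\to t$, then*
$$(d(x)-t_j)_+\preceq e\Bigl(\frac{(z-ct)_+^2-1}{2p}\Bigr). \tag{6.1}$$
*In particular,*
$$\limsup d(x)\le(z-1)_+/c. \tag{6.2}$$

*Proof.* (a) By (4.4), $\psi(t)=L_t(x')/L_t(x)$ is strictly increasing. If $d(x')<s<d(x)$, then (4.6) gives
$$H(s,x')\le F(s,x')\le\psi(s)F(s,x)\le\psi(s)H(s,x)\le H(s,x').$$
Equality throughout forces $\pi(\{s\})=1$. This cannot hold for every such $s$.

(b) By (a), for every $\eta>0$,
$$1\ge R(t_j)\ge u(d(x)-t_j)\,P_{t_j}(G,\ Z\ge z+\eta).$$
Apply (4.5), let $\eta\downarrow0$, and use Lemma 4.1. This gives (6.1). For (6.2), apply (6.1) to any fixed $t\in[0,1]$ with $t>(z-1)_+/c$. If there is no such $t$, (6.2) is trivial. □

**Lemma 6.2.** (a) *For $0<b<\tau$ we have $r-v(b)\succeq1$ and $\pi((b,1])\succeq1$.*

(b) *If $c>1$ and $x$ has level $z>1$, then $\liminf d(x)>0$.*

*Proof.* Suppose that $d(x)\to0$ for a sample of level $z$. Let $0<b<b'<t<\min\{1,z/c\}$. By (4.5) and Lemma 6.1(a), $d\to0$ in $P_t$-probability. Hence
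$$r\ge R(t)\ge(1-o(1))v(b')\ge(1-o(1))(b'/b)\,v(b).$$
Since $v(b)\doteq1$, we conclude that
$$r-v(b)\succeq1\qquad\text{for }0<b<\min\{1,z/c\}. \tag{6.3}$$

(a) By (6.2), we may use (6.3) with $z=1$. Comparison with the estimator $0$ gives $r\le\int v\,d\pi\le v(b)+\pi((b,1])$, which proves the second claim.

(b) Otherwise (6.3) holds along a subsequence. Choose $\eta>0$ with $b=(1+2\eta)/c<\min\{1,z/c\}$. Consider the estimator that equals the projection of $(Z-1-\eta)/c$ onto $[0,1]$ on $G$, and $0$ on $G^c$. Its risk at $t$ is at most
$$v(b)+KP_t(G,\ Z>ct+1+\eta)+P_t(G,\ Z<ct-\eta)+P_t(G^c).$$
The last three terms are negligible uniformly in $t$, by (4.5) and Lemma 4.3(a). This contradicts (6.3). □

The next lemma shows that at support points with limit below $\tau$ the bound (6.1) is attained.

**Lemma 6.3.** *Let $t_j\in\operatorname{supp}\pi$ and $t_j\to t<\tau$. Along a subsequence there is a sample $x$ of some level $z$ with $|z-ct|\le1$ and*
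$$d(x)-t_j\succeq e\Bigl(\frac{(z-ct)^2-1}{2p}\Bigr).$$
*If $t>0$, then $z=1+ct$.*

*Proof.* As $R(t_j)=r$, Lemma 6.2(a) gives $E_{t_j}u(d-t_j)\ge r-v(t_j)\succeq1$. The events $G^c$ and $\{|Z-ct|>2\}$ contribute negligibly.

Divide $[ct-2,ct+2]$ into finitely many intervals of length at most $\eta$. One of them, say $J$, contributes an amount $\succeq1$. So there is $x\in G$ with $Z(x)\in J$ and
$$u(d(x)-t_j)\succeq1/P_{t_j}(G,\ Z\in J)\succeq e\bigl((Z(x)-ct)^2/2-2\eta\bigr).$$
Let $\eta\to0$ slowly, and pass to a subsequence with $Z(x)\to z$. Lemma 4.1 gives the asserted bound, and $d\le1$ forces $|z-ct|\le1$. If $t>0$, then $d(x)>t_j$ and (6.2) give $z\ge1+ct$. □

**Lemma 6.4.** *Let $a_j,b_j\in\operatorname{supp}\pi$ satisfy $\pi((a_j,b_j))=0$, $a_j\to a$ and $b_j\to b>a$. If $d(x)-a_j\succeq1$ for a sample $x$ of level $z$, then $z\ge1+cb$.*

*Proof.* Put
$$V_-(x)=\int_{[0,a_j]}L_t(x)\,\pi(dt),\qquad V_+(x)=\int_{[b_j,1]}L_t(x)\,\pi(dt).$$
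Both are positive. Apply (4.6) at $(a_j+d(x))/2$. By Lemma 4.1 this gives $KV_-(x)\preceq V_+(x)$.

Let $x'$ have level $z'>z$, and fix $s\in(a,b)$. By Lemma 4.1 and (4.4),
$$\frac{H(s,x')}{F(s,x')}\succeq\frac{V_+(x')}{KV_-(x')}\succeq e\bigl(c(b-a)(z'-z)\bigr)\frac{V_+(x)}{KV_-(x)} .$$
So $H(s,x')>F(s,x')$, and $d(x')\ge s$ by (4.6). By (6.2), $z'\ge1+cs$. Let $z'\downarrow z$ and $s\uparrow b$. □

*Proof of Theorem 3.2.* By compactness we may assume that $\operatorname{supp}\pi$ converges in Hausdorff distance to a closed set $T$. We have to identify $T$, and may pass to further subsequences.

By (4.6), $d\ge\min\operatorname{supp}\pi$ on $G$. So (6.2) gives $0\in T$. Lemma 6.2(a) gives $\max T\ge\tau$.

Call a bounded component $(a,b)$ of $\mathbb R\setminus T$ a *gap*. For a gap, the support points nearest to $(a+b)/2$ on either side give sequences $a_j,b_j$ as in Lemma 6.4.

*Step 1: no gap has $0<a<\tau$.* Otherwise Lemma 6.3 gives a sample of level $1+ca<1+cb$ with $d(x)-a_j\succeq1$. This contradicts Lemma 6.4.

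*Step 2: if $c>1$, no gap has $a=0$.* Otherwise take a sample of level $z\in(1,1+cb)$. Lemma 6.2(b) then contradicts Lemma 6.4. Steps 1 and 2 prove part (b) of the theorem.

From now on let $c\le1$, so that $\tau=1\in T$. Put $\xi=1+cg(c)$ and
$$W(z)=\max_{0\le y\le c}(yz-y^2/2).$$
Let $x$ have level $z$, and let $s_j\in[0,1]$ with $\limsup s_j<1$. By (4.4), Lemma 4.1, and Lemma 6.2(a) with $b\uparrow1$,
$$e(cz-c^2/2)\preceq H(s_j,x)\preceq e(W(z)). \tag{6.4}$$
The upper bound holds for all $s_j\in[0,1]$. For $z\ge c$ the two exponents agree.

*Step 3: a gap $(0,b)$ has $b\le g(c)$.* Lemma 6.3 gives a sample $x$ of level $z\in[-1,1]$ with $d(x)-a_j\succeq e((z^2-1)/(2p))$. Apply (4.6) at $(a_j+d(x))/2$. Since $L_t(x)\doteq1$ on $[0,a_j]$, Lemma 4.1 and (6.4) give
$$K\pi([0,a_j])\preceq e\Bigl(W(z)+\frac{1-z^2}{2\kappa}\Bigr).$$
The derivative of this exponent in $z$ is $\min\{z_+,c\}-z/\kappa$. So its maximum over $[-1,1]$ is attained at $\min\{1,\kappa c\}$, and equals $c\xi-c^2/2$.

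Let $x'$ have level $z'>\xi$, and fix $s\in(0,b)$. Then
$$F(s,x')\preceq K\pi([0,a_j])\preceq e(c\xi-c^2/2),\qquad H(s,x')\succeq e(cz'-c^2/2).$$
Hence $d(x')\ge s$, and (6.2) gives $cs\le z'-1$. Let $s\uparrow b$ and $z'\downarrow\xi$.

*Step 4: every $t\in T\cap(0,1)$ satisfies $t\ge g(c)$.* We may assume $\kappa c<1$. Lemma 6.3 gives a sample $x$ of level $z=1+ct$ with $d(x)>t/2$. By (4.4), $L_s(x)\succeq1$ uniformly in $s$. So (4.6) at $t/2$ and (6.4) give
$$K\pi([0,t/4])\preceq e(cz-c^2/2).$$

Let $x'$ have level $\kappa c$, and let $\sigma>c(z-\kappa c)/(p-1)$. Then $\sigma>0$, and
$$F(e(-\sigma),x')\preceq e\bigl(cz-c^2/2-\sigma(p-1)\bigr),\qquad H(e(-\sigma),x')\succeq e(\kappa c^2-c^2/2).$$
The second exponent is the larger, so $d(x')\ge e(-\sigma)$. By (6.1) with $t_j=0$, we get $\sigma\ge(1-\kappa^2c^2)/(2p)$. Letting $\sigma$ decrease to $c(z-\kappa c)/(p-1)$ gives $\kappa c(z-\kappa c)\ge(1-\kappa^2c^2)/2$. This says
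$$1+ct=z\ge\frac{1+\kappa^2c^2}{2\kappa c}=1+cg(c).$$

Steps 1, 3 and 4 show that $T=\{0\}\cup[\min\{1,g(c)\},1]$, which is part (a). □

## 7. Proofs of Theorems 3.1 and 3.3

*Proof of Theorem 3.1.* Suppose there are counterexamples to (a) or (b) with $m\to0$. Along a subsequence $c(n,m)\to c\in[0,\infty]$, with $c\ne c_*$. Lemma 5.2 excludes $c<c_*$, and Theorem 3.2 excludes $c_*<c<\infty$.

Let $c=\infty$. Then $nm^2/\log(1/m)\to\infty$, and so $\log n=o(nm^2)$. Let $\omega(m)$ be the Hellinger affinity between the laws of one observation at the two endpoints. By (4.2) with $\alpha=1/2$ and $t=0$, and by $Q_t(A^c)=o(m^2)$,
$$\omega(m)=1-(1+o(1))Im^2/8 .$$
The integral of the minimum of the two sample densities lies between $\omega(m)^{2n}/2$ and $\omega(m)^n$. Choosing the endpoint with the larger likelihood therefore shows that every endpoint prior has Bayes risk at most
$$h(-m)\,\omega(m)^n\le\exp(-nIm^2/9).$$
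On the other hand, $\Theta$ contains an interval of length $n^{-1/2}$ that contains $\theta_0$. The uniform prior on its endpoints has Bayes risk at least
$$\tfrac14\,h(n^{-1/2}/2)\,\omega(n^{-1/2})^{2n}=n^{-q/2+o(1)}.$$
This is eventually the larger quantity, so no endpoint prior is least favorable. This proves (a) and (b).

Since $\log K(m)\sim(q-p)\log(1/m)$, for each $b>0$ we have $c(n,b\rho_n)\to b$, and $c(n,m)\le b+o(1)$ uniformly in $m\le b\rho_n$. Now (3.2) follows from (a) and (b). □

*Proof of Theorem 3.3.* (a) Fix $\eta\in(0,k-q+p)$. Let $n\to\infty$ and $m\le n^{-1/(k-q+p-\eta)}$. Then $nm^k\le m^{q-p+\eta}$ and $nm^2\le m^\eta$. So (4.1) holds with $c=0$, and Lemma 5.2 applies to every such sequence. Hence $m_0(n)\ge n^{-1/(k-q+p-\eta)}$ for large $n$.

(b) Take $\theta_0=0$, let $m$ be small, and let $nm^k\le1$. Suppose that Statement 2.1 holds. The minimax risk is positive, so the prior charges both endpoints. Consider the event
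$$\mathcal E=\{m-1<\min_iX_i,\quad 1<\max_iX_i<1+m/2\}.$$
On $\mathcal E$ the likelihood vanishes at $\theta=0$ and is positive at $\theta=m$. So the Bayes estimator equals $m$ almost everywhere on $\mathcal E$.

Under $\theta=m/2$, the events $\{X_1>1\}$ and $\{X_1\le m-1\}$ have the same probability $\nu$, which is of exact order $m^k$. Hence $\mathcal E$ has probability
$$(1-\nu)^n-(1-2\nu)^n\ge n\nu(1-2\nu)^{n-1}\ge C'nm^k,$$
where $C'>0$ depends only on $k$. The risk at $m/2$ is thus at least $C'nm^kh(-m/2)$. The constant estimator $0$ has maximal risk $h(m)$. Minimaxity therefore requires
$$nm^{k-q+p+o(1)}\le1,$$
where the $o(1)$ refers to $m\to0$ and does not depend on $n$.

If $k<q-p$, this fails for fixed $n$ and all small $m$. If $k>q-p$, it fails for large $n$ at $m=n^{-1/(k-q+p+\eta)}$, for any fixed $\eta\in(0,q-p)$. In both cases $nm^k\le1$, as required. □
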